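# NEARLY SHARP LONG-TIME ERROR BOUNDS FOR THE STANDARD PARTICLE FILTER UNDER FREQUENT ASSIMILATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Li and Xiu bounded the numerical error of the particle filter by a quantity that is exponential in the number of assimilation steps, and concluded that frequent assimilation may be harmful. We determine this error, up to logarithmic factors, for a class of nonlinear models. In these models $p$ coordinates are observed in Gaussian noise of fixed size, have bounded drift, and receive isotropic Gaussian noise in the forecast. The algorithm is the unmodified bootstrap filter, with $M\ge2$ particles and multinomial resampling at every assimilation step $\Delta T$. If $p\Delta T$ is below a fixed negative power of $\log(M/\Delta T)$, the long-time mean square Wasserstein error per observed coordinate is at most
$$C\big(M^{-1}+\sqrt{p\Delta T}\,\mathrm{polylog}(M/\Delta T)\big),$$
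where $C$ does not depend on the dimension. The first term is attained whenever it dominates. The second is attained up to logarithms when $\log M\le cp$. Frequent assimilation thus gives a dimension-free Monte Carlo rate. The upper bound extends to unobserved coordinates that synchronize with the observed ones, and the solver error is not amplified by the frequency.

*Mathematics Subject Classification.* Primary: 65C35; Secondary: 93E11, 60J85.

*Key words and phrases.* Particle filter, assimilation frequency, curse of dimensionality, long-time error.

## 1. Introduction

The bootstrap particle filter (PF) [8] propagates an ensemble with a numerical model, weights it by the likelihood of each new observation, and resamples. Its user has to choose the ensemble size $M$, the solver step $\Delta t$ and the assimilation step $\Delta T$. The effect of the last choice is the hardest to predict, since each assimilation brings both new information and new sampling noise.

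Convergence at the rate $M^{-1/2}$ is classical for a fixed number of steps [5], and it is uniform in time under mixing conditions [7]. The constants in these results deteriorate with the frequency and with the dimension. Han, Li and Xiu [10] included the solver in the analysis. Their bound grows exponentially in $t/\Delta T$, and they inferred that more frequent assimilation may increase the numerical error. Chopin, Singh, Soto and Vihola [4] showed that the choice of resampling scheme is critical when observations are frequent and weakly informative.

In high dimension, a single update can require exponentially many particles to avoid weight collapse [2, 16]. The experiments in [17] show exponential requirements in continuous time as well. Positive results have therefore relied on changing the algorithm. Rebeschini and van Handel [14] localize the update. Kelly and Stuart [11] prove small-noise accuracy at fixed ensemble size for the optimal proposal, which moves each particle towards the data. Time-uniform results for localized ensemble Kalman filters are given in [3]. We know of no earlier estimate for the standard PF that identifies the joint long-time effect of ensemble size, frequency and dimension.

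This paper gives such an estimate. Suppose that $p$ coordinates are observed with noise level $r$, that their drift has Euclidean norm at most $K\sqrt p$, and that the forecast adds noise of intensity $\sigma>0$ to each of them. Put
$$h=\frac{\sigma^2\Delta T}{r^2},\qquad \lambda=ph,\qquad \kappa=\frac{Kr}{\sigma^2},\qquad \delta=\sqrt\lambda\,\log^{300}(M/h). \tag{1}$$
Let $E_n$ be the root mean square Wasserstein distance, per observed coordinate, between the PF and the optimal filter. For small $h$ and $\delta\le1$, Theorem 4.6 states that
$$\limsup_{n\to\infty}E_n^2\le Cr^2\Big(\frac1M+\delta\Big), \tag{2}$$
where $C$ depends only on $\kappa$. When $\log M\le cp$, the reverse inequality holds up to a power of the logarithm. We have not tried to reduce the exponent in (1).

Within this class, and at fixed $r$, frequent assimilation helps. Once the frequency exceeds $pM^2$ by a logarithmic factor, the error has exact order $r/\sqrt M$ in every dimension. The estimate concerns absolute error, as in [10], here averaged over the data. It does not say that the ensemble resolves the shape of the posterior, whose width is only $O(rh^{1/4})$.

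The main difficulty is that observation noise can favour a distant group of particles that is worse than the rest. The mean error of the ensemble therefore need not decrease in an update. We work instead with *families*, the descendants of single particles. A young family is too narrow for the noise to mislead it, and we prove that every family that survives has improved.

Several ingredients are borrowed. Improvement through variance is Fisher's principle from population genetics, and our time scale is the one found in travelling-wave theories of adaptation [13, 18]. Tracking a moving target by selection was studied for evolution strategies in [1]. Lemma 3.1 adapts the unbiasedness argument of [6] to a single family.

Section 2 fixes the setting and Section 3 studies selection within a family. Section 4 proves the local and global estimates. Section 5 gives two examples.

## 2. Formulation of the problem

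### 2.1. State-space model

Write the state as $x=(y,z)$, where $y\in\mathbb R^p$ is observed. At the times $t_n=n\Delta T$ the true state and the data satisfy
$$y^t_{n+1}=y^t_n+\Delta T f^0_n+\sigma_0\sqrt{\Delta T}\,\zeta^0_n,\qquad v_n=y^t_n+r\xi_n .$$
The drift $f_n^0$ may depend on $z$ and on the path during the step. Exact solutions of differential equations, with or without additive noise, have this form. No structure is imposed on the dynamics of $z$ until Section 4.3.

### 2.2. Numerical particle filter

Given forecast particles $x_n^1,\dots,x_n^M$, with $M\ge2$, one cycle has two stages.

- *Update:* Draw parents $A^1,\dots,A^M$ independently, choosing $k$ with probability proportional to $\exp(-|v_n-y_n^k|^2/2r^2)$. Let $\pi_n^M$ be the empirical law of the points $y_n^{A^i}$.
- *Prediction:* Advance each parent with the numerical model, so that
$$y^i_{n+1}=y_n^{A^i}+\Delta T f_n^i+\sigma\sqrt{\Delta T}\,\zeta_n^i .$$

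Here $f_n^i$ is the mean drift produced by the solver during the step. Let $\mathcal F_n$ contain all earlier cycles and the true and forecast states at $t_n$. We assume the following.

**(A0)** $r,\sigma>0$, $0\le\sigma_0\le\sigma$, and the initial states have finite second moments.

**(A1)** $\xi_n$ is standard Gaussian and independent of $\mathcal F_n$. The vectors $\zeta_n^0,\dots,\zeta_n^M$ are independent standard Gaussians, independent of $\mathcal F_n$, $\xi_n$ and the parents.

**(A2)** $|f_n^i|\le K\sqrt p$ for $0\le i\le M$.

Constants $C,c>0$ depend only on $\kappa$ and may change from line to line. We always take $h\le h_0(\kappa)$, with $h_0$ sufficiently small.

Define the scaled errors $e_n^i=(y_n^i-y_n^t)/r$ and the *cost* $H(e)=|e|^2/2$. With $\beta=\sigma_0/\sigma$, parents are drawn with weights $g_n(e)=\exp(-H(e)+\langle\xi_n,e\rangle)$, and
$$e_{n+1}^i=e_n^{A^i}+\sqrt h\,(\zeta_n^i-\beta\zeta_n^0)+d_n^i,\qquad |d_n^i|\le2\kappa\sqrt{h\lambda}. \tag{3}$$
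Hence a child of a parent at $e$ has cost
$$H(e)+\sqrt h\,\langle e,\zeta_n^i-\beta\zeta_n^0\rangle+\varrho, \tag{4}$$
where, conditionally on the past and the parents,
$$\|\varrho\|_2\le C\big(\lambda+|e|\sqrt{h\lambda}\big),\qquad \mathbb E\varrho=\tfrac12(1+\beta^2)\lambda+O\big(|e|\sqrt{h\lambda}+\lambda\sqrt h\big). \tag{5}$$
We write
$$R_n=\max_i|e_n^i|,\qquad \underline R_n=\min_i|e_n^i|,\qquad G_n=\tfrac12(R_n^2-\underline R_n^2).$$
Thus $G_n$ is the gap between the largest and the smallest cost.

### 2.3. Optimal filter and numerical error

Let $\pi_n$ be the law of $y_n^t$ given $v_0,\dots,v_n$, and set
$$E_n^2=p^{-1}\,\mathbb E\,W_2^2(\pi_n^M,\pi_n).$$
Then $E_n$ bounds the $L^2$ error in $\langle\pi_n^M,\varphi\rangle$ for every $\varphi$ with Lipschitz constant $p^{-1/2}$.

As in [15], we bound the width of $\pi_n$ by using a suboptimal estimator. The average of the last $k$ observations has $L^2$ error at most $r\sqrt p\,(k^{-1/2}+\sqrt{hk}+\kappa hk)$. Moreover, $\mathbb E W_2^2(\pi_n,\delta_{y_n^t})$ is twice the minimal mean square error. Taking $k=\lceil h^{-1/2}\rceil$ gives, for $n\ge k$,
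$$\frac{\|\underline R_n\|_2}{\sqrt p}-Ch^{1/4}\le\frac{E_n}{r}\le\frac{\|R_n\|_2}{\sqrt p}+Ch^{1/4}. \tag{6}$$

## 3. Selection within a family

The results of this section and of Section 4.1 hold conditionally on $\mathcal F_t$, for any starting time $t$. We relabel that time as $0$.

A *family* consists of the descendants of one particle, its *founder*. Let $N_n$ be its size. When $N_n>0$, let $\nu$ be the uniform law on its members and $m$ their mean error. Given $\mathcal F_n$ and $\xi_n$, the next size $N_{n+1}$ is binomial with $M$ trials and mean
$$\mu=\frac{N_n\,\nu(g_n)}{M^{-1}\sum_i g_n(e_n^i)}.$$
Given also which children belong to the family, their parents are independent with law $w=g_n\nu/\nu(g_n)$. We use two elementary facts about this binomial law:
$$\mathbb E\frac{\mu}{N_{n+1}+1}\le1,\qquad \mathbb P(N_{n+1}=1)\le\frac12. \tag{7}$$

### 3.1. Displacement along a lineage

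**Lemma 3.1.** *[Limits of selection] Let $L\ge\log M$, and let $j\ge1$ be an integer with $hj^2\le1/256$. There is a random variable $Z\ge0$, with $\mathbb P(Z>t)\le e^{-t}$, for which the following holds. For any founder at time $0$, write its error as $x\theta$ with $x\ge0$ and $|\theta|=1$, and put*
$$\Theta=L+\lambda j^2+hx^2(j-1)^3 .$$
*The displacement $\Delta(n)=e(n)-x\theta$ along every lineage of this founder satisfies, for $n\le j$,*
$$|\langle\theta,\Delta(n)\rangle|\le C\sqrt{hj}\,\big(\sqrt\Theta+Z/\sqrt L\big),\qquad |\Delta(n)|^2\le Chj\,(p+\Theta+Z),$$
$$|\Delta(j)|^2\ge hj\,\big(p/3-C(\Theta+Z)\big).$$

*Proof.* Along a lineage put
$$B(n)=\sum_{k=1}^{n-1}\log\frac{g_k(e(k))}{\nu_k(g_k)}.$$
The term $k=0$ would vanish, since the family then has one member.

Let $\Lambda(n)$ be a product along the lineage of positive factors that have conditional mean one over the fresh $\xi$ or $\zeta$ variables. Then $\nu_n(e^{-B}\Lambda)$, set to zero after extinction, is a supermartingale. Indeed, the new factor in $e^{-B}$ turns the parent law $w$ back into $\nu$.

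Let $S(n)$ be the sum of the Gaussian terms of (3) along the lineage, so that $|\Delta-S|\le2\kappa\sqrt{hj}\sqrt{\lambda j}$. Put
$$U(n)=\sum_{k<n}\langle\xi_k,\Delta(k)\rangle,\qquad \bar U(n)=\sum_{k<n}\langle\xi_k,\nu_k(\Delta)\rangle,$$
$$t=16x(j-1)\sqrt{hj}+\sqrt{L+\lambda j^2}.$$
Note that $t^2$ is comparable to $\Theta$. We use five choices of $\Lambda$:

- the exponential martingales of $\pm t\langle\theta,S\rangle/\sqrt{hj}$ and of $2U$;
- the normalized conditional expectations of $\exp(|S(j)|^2/8hj)$ and $\exp(-|S(j)|^2/2hj)$ given $S(n)$, computed for a free Gaussian walk.

As a sixth process take the exponential martingale of $-\bar U$. Average these six processes over the $M$ founders, and let $e^Z$ be the supremum of the average. The maximal inequality gives $\mathbb P(Z>t')\le e^{-t'}$ for all $t'\ge0$.

Fix a founder. Put $T_0=\log(6M^2)+Z$ and $T=T_0+\max B$. Let $X=\max|\langle\theta,\Delta\rangle|$ and $D=\max|\Delta|$. All these maxima run over its lineages and over $n\le j$. Every $\Lambda$ satisfies $\log\Lambda\le T$. Since $1\le1+\beta^2\le2$, we obtain
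$$\frac{|\langle\theta,S\rangle|}{\sqrt{hj}}\le t+\frac Tt,\qquad \frac{|S|^2}{hj}\le4p+8T,\qquad \frac{|S(j)|^2}{hj}\ge p\log2-2T, \tag{8}$$
together with $U\le jD^2+T/2$ and $-\bar U\le jD^2/2+T_0$.

Jensen's inequality $\log\nu(g)\ge\nu(\log g)$ gives
$$B\le(j-1)(2xX+D^2/2)+U-\bar U .$$
Therefore $T\le4(j-1)xX+4jD^2+4T_0$. By (8), the choice of $t$, and $hj^2\le1/256$,
$$4(j-1)xX\le Ct^2+T/4,\qquad 4jD^2\le C\lambda j^2+T/4 .$$
Hence $T\le C(\Theta+Z)$. Substitute this into (8). For the last claim use $|\Delta|^2\ge|S|^2/2-|\Delta-S|^2$ and $\frac12\log2>\frac13$. □

### 3.2. One update

For a family of diameter at most $D$, define
$$\nu^0=\frac{e^{-H}\nu}{\nu(e^{-H})},\qquad \Gamma=\nu(H)-\nu^0(H).$$
Thus $\Gamma$ is the improvement that an update would produce if $\xi_n$ were zero.

**Lemma 3.2.** *[One update] Conditionally on $\mathcal F_n$, the following hold.*

*(i) The ratios $\mathbb E[w_iw_k]/(\nu_i^0\nu_k^0)$ and $\mathbb E[w_i]/\nu_i^0$ lie in $[e^{-D^2},e^{2D^2}]$.*

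*(ii) $\|\nu-\nu^0\|_1^2\le\Gamma$, and $1-|\nu(e^{\mathrm iH/\chi})|^2\le4\Gamma/\min(\chi,\chi^2)$ for every $\chi>0$.*

*(iii) There is $J\ge0$ with $\mathbb EJ\le D^2/2$ such that*
$$-\max H\le\log\nu(g_n)-\langle\xi_n,m\rangle\le-\min H+J,$$
*where the extrema are taken over the family.*

*The same statements hold for any nonempty set of particles.*

*Proof.* (i) We have $w_i/\nu_i^0=1/\nu^0(e^{\langle\xi,e-e_i\rangle})$. By Jensen's inequality this is at most $e^{\langle\xi,e_i-\nu^0(e)\rangle}$, and its logarithm has mean at least $-D^2/2$. The bounds for pairs follow. Summing over $k$ gives those for $w_i$.

(ii) Write $d\nu^0/d\nu=e^{-a}$, where $a-H$ is constant. Then $\Gamma=\nu(a(1-e^{-a}))$ is the sum of the two relative entropies, so the first claim is Pinsker's inequality. Also $\Gamma\ge\frac12\nu(\min(a^2,|a|))$, while
$$1-|\nu(e^{\mathrm ia/\chi})|^2\le2\nu\big(1-\cos(a/\chi)\big)\le\nu\big(\min(a^2/\chi^2,\,2|a|/\chi)\big).$$

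(iii) Take $J=\log\nu(e^{\langle\xi,e-m\rangle})$ and apply Jensen's inequality. □

### 3.3. Small families

A family can improve only if it retains some diversity, and resampling destroys diversity at the rate $1/N_n$. The next lemma limits the time a family can spend at small sizes. It needs no bound on the distance between different families.

**Lemma 3.3.** *[Occupation bound] Let $1\le n_0\le M/2$ and $D\le1$. Let $T\le D^{-2}$ be a stopping time. Suppose that, for $n<T$, we have $G_n\le20/n_0$ and a given family has diameter at most $D$. Then*
$$\mathbb E\sum_{n\le T}\frac{\mathbf 1\{0<N_n\le n_0\}}{N_n}\le C\log M .$$

*Proof.* Put $\gamma=20/n_0$, $N=N_n$ and $N'=N_{n+1}$. Apply Lemma 3.2(iii) to the family, and then either to the whole ensemble or to the complement of the family. For $n<T$ this gives
$$\mu e^{-\gamma}\le Ne^{W+J},\qquad \frac{\mu}{M-\mu}\le\frac N{M-N}\,e^{\gamma+W'+J}, \tag{9}$$
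where $W,W'$ are conditionally centred Gaussians. The second inequality is used only when $N<M$.

Suppose first that $n_0\le n_1$, where $n_1$ is a large absolute constant. The event $\{W'\le0,\ J\le2\}$ has probability at least $1/4$. If $0<N\le n_0$, then on this event the extinction probability is
$$(1-\mu/M)^M\ge\exp(-2n_1e^{22}).$$
The expected number of such times is therefore bounded, which proves the lemma in this case.

Now let $n_0>n_1$. By the Berry–Esseen theorem, there are absolute constants $\mu_0\ge16$ and $c_1>0$ such that $\mathbb P(N'\le\mu-2\sqrt\mu)\ge c_1$ whenever $\mu_0\le\mu\le0.8M$. Put $b=160/c_1$ and $B=C_0\log M$, with $C_0$ large. Define $U(0)=0$ and, for $t>0$,
$$\omega(t)=\big(e^{-bt/n_0}-e^{-3b/2}\big)_+,\qquad U(t)=\max\Big(1,\ B+\int_1^t\frac{\omega(a)}a\,da\Big).$$
The restriction of $U$ to $\{0\}\cup[1,\infty)$ is concave, and $U\le B+\log M$. With $\tilde\mu=\mu e^{-\gamma}$, we claim that
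$$\mathbb E\Big[U(N')+c\,\frac{\mathbf 1\{0<N'\le n_0\}}{N'}\ \Big|\ \mu\Big]\le U(\tilde\mu) \tag{10}$$
for some absolute $c\in(0,1]$. There are three cases.

*Case $\mu\le\mu_0$.* The left side is at most $(B+1)\min(\mu,1-e^{-2\mu_0})+\mu$. If $\mu\le1/(B+2)$, this is at most $1$. Otherwise, for large $C_0$, it is at most $B-\log(B+2)-1\le U(\tilde\mu)$.

*Case $\tilde\mu\ge3n_0/2$.* Here $U(\tilde\mu)=\max U$, and $\max U-U(n_0)$ is a positive absolute constant.

*Remaining case.* For large $n_1$ we have $\mu\le0.8M$ and $\mu-\tilde\mu\le\sqrt\mu$. Compare $U$ with its tangent at $\tilde\mu$. The expected value of the tangent exceeds $U(\tilde\mu)$ by
$$\omega(\tilde\mu)(e^\gamma-1)\le\frac{40}{n_0}e^{-b\tilde\mu/n_0}.$$
On $[1,\tilde\mu]$ the function $-U''(t)=\omega(t)/t^2+be^{-bt/n_0}/(n_0t)$ is decreasing. With probability at least $c_1$ we have $N'\le\tilde\mu-\sqrt{\tilde\mu}$, and then $U(N')$ lies below the tangent by at least
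$$\frac12\Big(\frac{\omega(\tilde\mu)}{\tilde\mu}+\frac b{n_0}e^{-b\tilde\mu/n_0}\Big).$$
By the choice of $b$, half of this expected loss cancels the excess. The other half is at least a constant times $1/\mu$. Since $\mathbb E[\mathbf 1\{N'>0\}/N']\le2/\mu$ by (7), this proves (10).

Finally, $V(a)=U(e^a)$ is nondecreasing and 1-Lipschitz. For $a,a'\ge0$,
$$V(a+a')+V(a-a')\le2V(a).$$
This follows from concavity if $V(a-a')>1$, and from $1+\max U\le2B$ otherwise. By (9) and the symmetry of $W$, we get $\mathbb E[U(\tilde\mu)\mid\mathcal F_n]\le U(N)+D^2/2$. Combine this with (10) and sum over $n<T$. □

## 4. Numerical convergence rate

Assume from now on that $\delta\le1$. Set
$$\ell=\lceil\log^2(M/h)\rceil,\qquad \tau_*=\min\big(\lfloor\ell^{-50}\lambda^{-1/2}\rfloor,\ \ell^4M\big),\qquad R_*=h^{-1/2}\tau_*^{-3/2}.$$
Then $\tau_*\ge1$ and $h^{1/4}\le R_*\le h^{-1/2}$. By decreasing $h_0$ we can make both $\ell$ and $\ell/\log M$ larger than any given constant.

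A quantity is *negligible* if it is at most $e^{-c\ell}$. An event holds *with high probability* if its complement has negligible probability. Multiplication by a fixed power of $M/h$ preserves negligibility, and this justifies all union bounds below.

### 4.1. Local error

Fix $R\ge\max(R_0,R_*)$ and put
$$s=R\sqrt h,\qquad \tau=\lceil s^{-2/3}\rceil\le\tau_*,\qquad u=s\sqrt\tau .$$
One forecast changes a cost by about $s$. Selection becomes effective after about $\tau$ steps, during which a cost changes by about $u$. The definitions give
$$s^2(\tau-1)^3\le1,\qquad u\tau\ge1,\qquad u\tau\le3\ \text{ if }\tau\ge2,\qquad \frac u{R^2}\le\lambda\tau^2\le\ell^{-100}. \tag{11}$$
Throughout this subsection we consider times $n\le\ell^{33}\tau$.

Call the run *regular up to time $n$* if, along every lineage and over every interval in $[0,n]$ of length at most $\tau$, the cost changes by at most $\ell u$ and the error vector changes by at most $\ell\sqrt{\lambda\tau}$.

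In a regular run all costs change by at most $\ell^{34}u$, so $R_n\le2R$. The displacements and the diameters of all families founded in this period are at most $D$, where
$$D^2=\ell^{-31}/\tau. \tag{12}$$

**Lemma 4.1.** *[Regularity] With high probability the run is regular up to time $\ell^{33}\tau$.*

*Proof.* Apply Lemma 3.1 with $L=\ell$ and $j=\tau$, starting from each time at which $R_n\le2R$. Then $\Theta\le C\ell$, and $Z\le\ell$ with high probability. The squared displacement is at most $C\lambda\tau\ell$. The change in cost is at most $Cu\sqrt\ell+C\lambda\tau\ell\le\ell u$. Induction in time completes the proof. □

**Lemma 4.2.** *[The gap closes] With high probability,*
$$G_n\le G_*:=\max(\ell^3u,\ 20/M)\qquad\text{for }\ell^2\tau\le n\le\ell^{33}\tau .$$
*Moreover $G_*\le\ell^5u$.*

*Proof.* The last claim follows from $\tau\le\ell^4M$ and $u\tau\ge1$.

Fix $\gamma\ge G_*$ and a time $t$. Suppose that either $G_t\le\gamma$ or $\gamma>10$. We show that
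$$G_{t+\ell\tau}\le\gamma/2 \tag{13}$$
outside an event of negligible probability.

Consider two founders $a,b$ at time $t$ with $H(e^a_t)-H(e^b_t)\ge\gamma/4$. Up to time $t+\ell\tau$, in a regular run, costs change by at most $\ell^2u\le\gamma/\ell$. Every cost in family $a$ then exceeds every cost in family $b$ by at least $\gamma/5$. If $\gamma\le10$, we also have $G_n\le2\gamma$.

Take $\ell$ consecutive windows of length $j=\lceil\ell/\gamma\rceil\le\tau$. Stop all sums when one family dies or regularity fails. If neither happens during a window, Lemma 3.2(iii) gives
$$2\log M\ge\frac{\gamma j}5+\sum\langle\xi_n,m_n^b-m_n^a\rangle-\sum J_n^a-\sum\log\frac{N^a_{n+1}}{\mu_n^a}-\sum\log\frac{\mu_n^b}{N^b_{n+1}+1}-\sum\frac1{N^b_{n+1}}. \tag{14}$$
Indeed, the right side is a lower bound for the change in $\log(N^b/N^a)$.

Condition on the start of the window. With probability at least $1/2$, the sum $\sum\langle\xi_n,e_t^b-e_t^a\rangle$ over the full window is nonnegative. Each of the following five quantities is at most $C\log M$ with probability at least $0.99$.

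1. The absolute error from replacing $m_n^b-m_n^a$ by $e_t^b-e_t^a$. This error is a martingale of variance at most $4\tau D^2\le1$.
2. The sum $\sum J_n^a$, whose mean is at most $1$.
3. The logarithm of the martingale $\prod(N^a_{n+1}/\mu_n^a)$.
4. The logarithm of the supermartingale $\prod(\mu_n^b/(N_{n+1}^b+1))$; see (7).
5. The difference $\sum\mathbf 1\{N^b_{n+1}>0\}/N_{n+1}^b-\gamma j/10$. It is nonpositive if $\gamma>10$. Otherwise apply Lemma 3.3 with $n_0=10/\gamma$.

When all these events occur, (14) implies $\ell\le\gamma j\le C\log M$, which is false. So the two families complete the window without being stopped with conditional probability at most $0.55$. The probability that they complete all $\ell$ windows is negligible.

By a union bound, the founders with descendants at time $t+\ell\tau$ have costs within $\gamma/4$ of one another. This proves (13).

Now apply (13) with $\gamma_k=\max(G_*,11\cdot2^{-k})$ for $k=0,\dots,\ell-1$, starting at time $n-\ell^2\tau$. The first application needs no hypothesis on the gap, and $\gamma_\ell=G_*$. □

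The next result is the central step. It does not identify the family that wins. It shows that any family that survives, unless it was already far ahead, has lowered its cost.

**Theorem 4.3.** *[Local error] Suppose that $R=R_0\ge R_*$, and let $n_*=(\ell^2+\ell^{32})\tau$. With high probability, $R_{n_*}\le R_0-\sqrt h$.*

*Proof.* Consider the families founded at time $\ell^2\tau$. If a founder has cost below $R^2/2-2\ell^{34}u$, then in a regular run all its descendants have cost below $R^2/2-u$. Fix one of the other families.

Stop this family when it dies, when regularity fails, or when $G_n>G_*$. Before stopping, its members satisfy $|e|^2=R^2+O(\ell^{34}u)$. By (5) and (11), the remainder in (4) satisfies
$$\|\varrho\|_2\le C\ell^{-50}u/\tau. \tag{15}$$

*Step 1: two one-step inequalities.* Put
$$\chi=u\ell^{-4},\qquad \bar H_n=\nu_n(H),\qquad X_n=|\nu_n(e^{\mathrm iH/\chi})|^2 .$$
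At the step of extinction, define $\bar H_{n+1}=w(H)$ and $X_{n+1}=0$. Lemma 3.2(i), (12) and (15) give
$$\mathbb E[\bar H_{n+1}\mid\mathcal F_n]\le\bar H_n-\Gamma_n+CG_*D^2+C\ell^{-50}u/\tau\le\bar H_n-\Gamma_n+\ell^{-21}u/\tau. \tag{16}$$

Take two distinct children, with parents at $e$ and $e'$. The difference of their Gaussian terms in (4) has variance
$$h\big(|e|^2+|e'|^2+\beta^2|e-e'|^2\big)=2s^2+O(h\ell^{34}u).$$
Its characteristic function at $1/\chi$ is therefore $q+O(\ell^{-58}/\tau)$, where $q=\exp(-\ell^8/\tau)$. The remainders $\varrho$ contribute $O(\ell^{-46}/\tau)$.

Expand $X_{n+1}$ as an average over pairs of children. Writing $I_{n+1}=\mathbf 1\{N_{n+1}>0\}/N_{n+1}$ and using Lemma 3.2(i) and (ii), we get
$$\mathbb E[X_{n+1}\mid\mathcal F_n]\le\mathbb E[I_{n+1}\mid\mathcal F_n]+q\min\big(1,\ X_n+2\sqrt{\Gamma_n}\big)+\ell^{-20}/\tau. \tag{17}$$

*Step 2: one block.* Consider a block of $\ell\tau$ steps that begins before the family is stopped. Condition on its beginning and count time from there. Let $T$ be the stopping time, capped at $\ell\tau$. Set
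$$\mathcal G=\mathbb E\sum_{n<T}\Gamma_n,\qquad \mathcal X=\mathbb E\sum_{n<T}X_n .$$
We claim that
$$\mathcal G>u\ell^{-8}\qquad\text{or}\qquad\mathbb P(T<\ell\tau)\ge0.1. \tag{18}$$
Suppose that $\mathcal G\le u\ell^{-8}$.

If $\tau\le\ell^7$, then $q\le e^{-\ell}$. By (7), $\mathbb E[I_{n+1}\mid\mathcal F_n]\le3/4$. Summing (17) gives $\mathcal X\le0.8\,\ell\tau$.

If $\tau>\ell^7$, then $G_*\le3\ell^5/\tau<1$ and $1-q\ge c\ell^7/\tau$. Lemma 3.3 with $n_0=1/G_*$ gives
$$\mathbb E\sum_{n<T}I_{n+1}\le\ell\tau G_*+C\log M\le C\ell^6 .$$
Summing (17), we find
$$(1-q)\mathcal X\le C\ell^6+2\sqrt{\ell\tau\mathcal G}\le C\ell^6 .$$
So again $\mathcal X\le0.8\,\ell\tau$.

In both cases $\min(\chi,\chi^2)\ge u\ell^{-8}/\tau$. Lemma 3.2(ii) therefore gives $\mathbb ET-\mathcal X\le4\tau$. Hence $\mathbb ET\le0.9\,\ell\tau$, which proves (18).

Define
$$Y=\bar H_T-\bar H_0-u\,\mathbf 1\{T<\ell\tau\}.$$
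By (16) and (18), $\mathbb EY\le-u\ell^{-8}/2$.

Before stopping, $|\bar H_n-\bar H_0|\le G_*+\ell^2u\le\ell^6u$. The last step adds at most $G_*$ plus the average forecast increment of the cost. The sum of the squares of these increments over the block has mean at most $C\ell u^2$, by (4) and (15). Hence $\mathbb EY^2\le C\ell^{12}u^2$.

Put $\widehat Y=\min(Y,\ell^6u)$. Since $e^a\le1+a+a^2$ for $a\le1$,
$$\mathbb E\exp\Big(\frac{\widehat Y}{\ell^{21}u}\Big)\le1-\tfrac12\ell^{-29}+C\ell^{-30}\le1-\tfrac14\ell^{-29}. \tag{19}$$

*Step 3: many blocks.* For blocks that begin at or after stopping, set $\widehat Y=-u$. Then (19) still holds. Over $\ell^{31}$ consecutive blocks, Markov's inequality gives
$$\mathbb P\Big(\sum\widehat Y>-\ell^{22}u\Big)\le\exp(\ell-\ell^2/4).$$
If the family is never stopped, $\sum\widehat Y$ is the total change in its mean cost. Its members at time $n_*$ then have cost at most
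$$R^2/2+\ell^3u-\ell^{22}u+G_*\le R^2/2-u .$$
Take a union bound over families and use Lemmas 4.1 and 4.2. With high probability,
$$R_{n_*}\le R-u/R=R-\sqrt{h\tau}\le R-\sqrt h.\qquad□$$

### 4.2. Global error

We first iterate the local estimate, using an exponential drift argument of the kind developed in [9].

**Lemma 4.4.** *[Confinement] The quantity $\limsup_n\mathbb E(R_n-2R_*)_+^2$ is negligible.*

*Proof.* Put $\eta=\ell^{34}\sqrt{h\tau_*}\le R_*/2$. Divide time into stages. A stage that starts with $R_n\ge R_*$ has the length given by Theorem 4.3. Any other stage has length one, and for it we use Lemma 4.1 with $R=R_*$.

With high probability, a stage starting at radius $R'$ ends at radius at most $\max(R'-\sqrt h,\,R_*+\eta)$. During the stage the radius is at most $\max(R',R_*)+\eta$. Each stage lasts at most $\ell^{33}\tau_*$ steps.

Let $\bar n=\ell^{68}\tau_*^2\le1/h$. At least $1+\eta/\sqrt h$ stages are completed in $\bar n$ steps. Thus, conditionally on any $\mathcal F_t$, with high probability
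$$R_{t+\bar n}\le\max(R_t-\sqrt h,\ 2R_*). \tag{20}$$

In all cases $R_{t+\bar n}\le R_t+\Sigma$, where $\Sigma$ is the sum of the norms of the $M\bar n$ increments in (3). Put $B=M/h$. Since $\lambda\le1$, convexity gives $\mathbb E[e^{2\Sigma/B}\mid\mathcal F_t]\le C$.

Let $Q_t=\exp((R_t-2R_*)_+/B)-1$. Use (20) when it holds, and the Cauchy–Schwarz inequality when it fails. This gives
$$\mathbb E[Q_{t+\bar n}\mid\mathcal F_t]\le\big(e^{-\sqrt h/B}+e^{-c\ell}\big)Q_t+e^{-c\ell}.$$
Consequently $\mathbb E[Q_{t+k\bar n}\mid\mathcal F_t]\le a^kQ_t+e^{-c\ell}$ for some $a<1$.

The function $\psi(x)=\log^2(e+x)-1$ is concave on $[0,\infty)$ and satisfies $c\log^2(1+x)\le\psi(x)\le x$. Hence
$$\mathbb E(R_{t+k\bar n}-2R_*)_+^2\le CB^2\,\mathbb E\,\psi(a^kQ_t+e^{-c\ell}).$$
Since $\mathbb ER_t^2<\infty$, dominated convergence applies as $k\to\infty$. Taking $t=0,\dots,\bar n-1$ proves the lemma. □

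For small ensembles $R_*$ is far above the actual error, and a finer calculation is needed.

**Lemma 4.5.** *[Small ensembles] If $\tau_*=\ell^4M$, then*
$$\limsup_n\mathbb ER_n^2\le Cp/M,\qquad \limsup_n\mathbb E\underline R_n^2\ge cp/M .$$

*Proof.* The hypothesis means that $\lambda M^2\le\ell^{-108}$.

*Step 1: a common ancestor.* By Lemma 4.4, $R_t\le3R_*$ with high probability for all large $t$. Apply Lemmas 4.1 and 4.2 from time $t$ with $R=3R_*$. Then $\ell^4M/3\le\tau\le\ell^4M$ and $G_*=20/M$.

Consider two families founded at time $t+\ell^2\tau$. At every time, at least one of them has size at most $M/2$. By Lemma 3.3 with $n_0=M/2$, both survive a window of length $\ell M$, with the regularity and gap bounds intact, with conditional probability at most $C\log M/\ell\le1/2$. After $\ell$ such windows, which take at most $\tau$ steps, only one family remains with high probability.

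So, for all large $n$, the ensemble has with high probability a common ancestor at time $n-\tau$. Let $D_n$ be the diameter of the ensemble. Regularity gives $G_n\le2\ell u$ and $D_n^2\le4\ell^2\lambda\tau$. Hence the event
$$\Omega_n=\Big\{R_n\le6R_*,\quad G_n\le\frac1{\ell M},\quad D_n^2\le\frac{\sqrt\lambda}{\ell}\Big\}\in\mathcal F_n$$
holds with high probability. On this event we also have $D_n^2\le1/(\ell M)$.

*Step 2: mean and variance.* Let $\bar H_n$ and $V_n$ be the mean and the variance of the costs in the whole ensemble. Put
$$s_n^2=2h\bar H_n,\qquad \mathcal R_n=V_n+s_n^2+\lambda .$$
Below, $o(1)$ denotes a quantity that tends to zero uniformly as $h_0\to0$. We work on $\Omega_n$.

We have $\Gamma_n=V_n(1+O(G_n))$. Indeed, $\Gamma_n$ is the integral over $a\in[0,1]$ of the variance of $H$ under the law proportional to $e^{-aH}\nu$. By Lemma 3.2(i), observation noise changes the expected updated mean by $O(D_n^2\sqrt{V_n})$. Thus (4) and (5) give
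$$\mathbb E[\bar H_{n+1}-\bar H_n\mid\mathcal F_n]=-V_n+\tfrac12(1+\beta^2)\lambda+O(s_n\sqrt\lambda)+o(1)\mathcal R_n. \tag{21}$$

Next, $V_{n+1}$ is half the average squared difference of costs over ordered pairs of children. A fraction $1-1/M$ of these pairs consists of distinct children. For such a pair there are three contributions.

- The parents contribute $V_n(1+O(1/(\ell M)))$, by Lemma 3.2(i).
- The Gaussian terms contribute $s_n^2+O(h/(\ell M))$.
- The remainders change the total by $o(1)\mathcal R_n/M$. This follows from the Cauchy–Schwarz inequality, since $M\|\varrho\|_2\le C\ell^{-54}\sqrt{\lambda+s_n^2}$.

Therefore
$$M\,\mathbb E[V_{n+1}-V_n\mid\mathcal F_n]=-V_n+(M-1)s_n^2+o(1)\mathcal R_n. \tag{22}$$
By (21) and (22), the drift of $\bar H_n-\frac12MV_n$ is at most $-cMh\bar H_n+C\lambda$. The drift of $\bar H_n-2MV_n$ is at least $\lambda/4-CMh\bar H_n$.

*Step 3: removing the exceptional events.* Put
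$$\Phi_n^{a}=\bar H_n-aM\min(V_n,M^{-2}),\qquad a\in\{\tfrac12,2\}.$$
The truncation is inactive on $\Omega_n$. Its effect on the expected increment over $\Omega_n\cap\Omega_{n+1}^c$ is negligible, because $\mathbb E[V_{n+1}^2;\Omega_n]$ is bounded by a power of $M/h$. By Lemma 4.4, $\mathbb E[1+R_n^2+R_{n+1}^2;\Omega_n^c]$ is also negligible for large $n$. For such $n$,
$$\mathbb E\Phi^{1/2}_{n+1}\le(1-cMh)\,\mathbb E\Phi_n^{1/2}+C\lambda,$$
$$\mathbb E\Phi_{n+1}^{2}\ge\mathbb E\Phi_n^{2}+\lambda/8-CMh\,\mathbb E\bar H_n ,$$
where the superscripts are values of $a$.

The first inequality gives $\limsup\mathbb E\bar H_n\le Cp/M$. The sequence in the second inequality is therefore bounded, and summing that inequality gives $\limsup\mathbb E\bar H_n\ge cp/M$. On $\Omega_n$ all costs are within $1/(\ell M)$ of $\bar H_n$, and both claims follow. □

**Theorem 4.6.** *[Global error] Assume (A0)–(A2) and $M\ge2$, and use the notation (1). There are constants $h_0,c,C>0$, depending only on $\kappa$, such that the following hold whenever $h\le h_0$ and $\delta\le1$.*

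*(a) We have*
$$\limsup_nE_n^2\le Cr^2\Big(\frac1M+\delta\Big).$$
*The same bound holds for $\limsup_np^{-1}\mathbb E\max_i|y_n^i-y_n^t|^2$.*

*(b) If $M\delta\le1$, then $\limsup_nE_n^2\ge cr^2/M$.*

*(c) If $\log M\le cp$, then $\limsup_nE_n^2\ge cr^2\sqrt{\lambda/\log M}$.*

*In particular, when $\log M\le cp$, the bound (a) is sharp within a factor $C\log^{301}(M/h)$ for every model satisfying the assumptions.*

*Proof.* (a) If $\tau_*=\ell^4M$, apply Lemma 4.5. Otherwise $\tau_*\ge\frac12\ell^{-50}\lambda^{-1/2}$, so
$$\frac{R_*^2}p=\frac1{\lambda\tau_*^3}\le8\ell^{150}\sqrt\lambda\le C\delta,$$
and we apply Lemma 4.4. In both cases (6) gives the bound on $E_n$.

(b) The hypothesis implies $\tau_*=\ell^4M$ and $\sqrt h\le\ell^{-54}/M$. Apply Lemma 4.5 and (6).

(c) Use Lemma 3.1 from time $n$, with $L=\log M$ and $j=\lfloor\sqrt{L/\lambda}\rfloor\ge1$. Then $hj^2\le L/p$ is as small as we wish. After $j$ steps, a descendant of a founder at distance $x$ has squared distance at least
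$$(1-Chj^2)x^2-Cx\sqrt{hjL}\,(1+Z)+\lambda j/3-ChjL(1+Z).$$
Minimize over $x\ge\underline R_n$ by completing the square, and take expectations. Since $L/p$ is small,
$$\mathbb E\underline R_{n+j}^2\ge(1-Chj^2)\,\mathbb E\underline R_n^2-C\sqrt{hjL}\,\|\underline R_n\|_2+\lambda j/4 .$$
Let $Q^2=\limsup\mathbb E\underline R_n^2$, which is finite by (a). Passing to the upper limit gives
$$Chj^2Q^2+CQ\sqrt{hjL}\ge\lambda j/4 .$$
Hence $Q^2\ge cp\min(1/j,\ \lambda j/L)\ge cp\sqrt{\lambda/L}$. For small $L/p$ this dominates the correction term in (6), and (c) follows.

For the last statement, use (b) if $M\delta\le1$ and (c) otherwise. □

### 4.3. Unobserved coordinates and the solver

The solver enters Theorem 4.6 only through (A2). Its accuracy does matter for the unobserved coordinates. Let $z$ take values in a separable Hilbert space, and let each child receive $z^i_{n+1}=\Psi(y_n^{A^i},z_n^{A^i})$. We assume that the filter uses only the data and its own independent randomness. We also impose a synchronization condition of the type familiar from [12, 15].

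**(A3)** There are $\Lambda\ge0$ and $\alpha>0$, with $\alpha\Delta T\le1$, such that for all $(y,z)$ and all $n$,
$$|\Psi(y,z)-\Psi(y_n^t,z_n^t)|\le(1-\alpha\Delta T)|z-z_n^t|+\Lambda\Delta T|y-y_n^t|.$$
Moreover, $\|z_{n+1}^t-\Psi(y_n^t,z_n^t)\|_2\le\Delta T\sqrt p\,\epsilon_{\Delta t}$.

Here $\epsilon_{\Delta t}$ is the truncation error of the solver along the true trajectory.

**Corollary 4.7.** *[Full state] Let $\widetilde E_n$ be defined as $E_n$, but with the laws of the full state. Under (A3) and the hypotheses of Theorem 4.6,*
$$\limsup_n\widetilde E_n\le C\Big(1+\frac\Lambda\alpha\Big)r\Big(\frac1{\sqrt M}+\sqrt\delta\Big)+\frac{C\epsilon_{\Delta t}}\alpha .$$

*Proof.* Let $a_n$ be the $L^2$ norm of $\max_i|z_n^i-z_n^t|$. Resampling cannot increase this maximum, so
$$a_{n+1}\le(1-\alpha\Delta T)a_n+\Delta T\big(\Lambda r\|R_n\|_2+\sqrt p\,\epsilon_{\Delta t}\big).$$
Together with Theorem 4.6(a), this bounds the distance of all particles from the truth. A particle is a randomized estimator, so its mean square error is at least that of the posterior mean. The triangle inequality, used as in (6), completes the proof. □

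## 5. Examples

### 5.1. Linear Gaussian model

Let the signal be a Brownian motion in $\mathbb R^p$, so that $K=0$ and $\sigma_0=\sigma$. All constants are then absolute. In the range of Theorem 4.6, with $\log M\le cp$, the long-time squared error is, up to logarithms,
$$\frac{r^2}M+\sigma r\sqrt{p\Delta T}.$$
At fixed $r$ this expression decreases as assimilation becomes more frequent. It levels off when $1/\Delta T$ reaches about $\sigma^2pM^2/r^2$.

Suppose instead that a fixed amount of information is divided into more observations, so that $r^2=r_0^2/\Delta T$. For fixed $M$ and $p$, parts (a) and (b) show that the squared error has exact order $r_0^2/(M\Delta T)$ as $\Delta T\to0$. In this scaling the warning of [10] is correct. For this model, the harm comes from making each observation noisier.

### 5.2. Lorenz 96 model

Let $d$ be a multiple of three, and consider
$$\dot x_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+F,\qquad i\in\mathbb Z/d\mathbb Z,$$
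with a random initial condition. Assume that $|x_i(t)|\le B$ for all $i$ and $t$. Following [12], observe the $p=2d/3$ coordinates whose indices are not divisible by three.

For the forecast, clip all arguments on the right side to $[-B,B]$, except the damping term of the unobserved coordinates. This does not change the vector field along the true trajectory. Take one Euler step with $\Delta t=\Delta T\le1$, and add noise of intensity $\sigma$ to the observed coordinates.

Then (A2) holds with $K=2B^2+B+|F|$. The quadratic term in each unobserved equation involves only observed coordinates. Hence (A3) holds with $\alpha=1$, $\Lambda=4B$ and $\epsilon_{\Delta t}=O(\Delta t)$. For small $h$ and $M\delta\le1$, Corollary 4.7 gives
$$\limsup_n\widetilde E_n\le C(B,F,\sigma,r)\big(M^{-1/2}+\Delta t\big).$$
For a given bound $B$, the constant does not depend on $d$.

## 6. Conclusion

For models with a bounded observed drift, isotropic forecast noise and direct Gaussian observations, we have bounded the long-time error of the standard particle filter in the regime of small $h$ and $\delta\le1$. The bound is sharp up to logarithms when $\log M\le cp$. At fixed noise levels, accuracy $\varepsilon$ per observed coordinate is reached with $O(\varepsilon^{-2})$ particles in any dimension, at an assimilation frequency of order $p\varepsilon^{-4}$ times logarithms.

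The forecast noise is essential to the argument. The experiments in [10] have none, so they lie outside our assumptions. Nonlinear observation operators and the exact logarithmic factors remain open.

## REFERENCES

[1] D. V. Arnold and H.-G. Beyer, Random dynamics optimum tracking with evolution strategies, in *Parallel Problem Solving from Nature VII*, Springer, 2002, 3–12.

[2] T. Bengtsson, P. Bickel and B. Li, Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems, in *Probability and Statistics: Essays in Honor of David A. Freedman*, IMS, 2008, 316–334.

[3] X. Cheng, D. Sanz-Alonso and N. Waniorek, Time-uniform accuracy of ensemble Kalman filters with localization, arXiv:2609.23927.

[4] N. Chopin, S. S. Singh, T. Soto and M. Vihola, On resampling schemes for particle filters with weakly informative observations, *Ann. Statist.*, **50** (2022), 3197–3222.

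[5] D. Crisan and A. Doucet, A survey of convergence results on particle filtering methods for practitioners, *IEEE Trans. Signal Process.*, **50** (2002), 736–746.

[6] P. Del Moral, *Feynman–Kac Formulae*, Springer, 2004.

[7] P. Del Moral and A. Guionnet, On the stability of interacting processes with applications to filtering and genetic algorithms, *Ann. Inst. H. Poincaré Probab. Statist.*, **37** (2001), 155–194.

[8] N. J. Gordon, D. J. Salmond and A. F. M. Smith, Novel approach to nonlinear/non-Gaussian Bayesian state estimation, *IEE Proc. F*, **140** (1993), 107–113.

[9] B. Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, *Adv. Appl. Probab.*, **14** (1982), 502–525.

[10] X. Han, J. Li and D. Xiu, Error analysis for numerical formulation of particle filter, *Discrete Contin. Dyn. Syst. Ser. B*, **20** (2015), 1337–1354.

[11] D. Kelly and A. M. Stuart, Ergodicity and accuracy of optimal particle filters for Bayesian data assimilation, *Chinese Ann. Math. Ser. B*, **40** (2019), 811–842.

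[12] K. J. H. Law, D. Sanz-Alonso, A. Shukla and A. M. Stuart, Filter accuracy for the Lorenz 96 model: Fixed versus adaptive observation operators, *Phys. D*, **325** (2016), 1–13.

[13] R. A. Neher and O. Hallatschek, Genealogies of rapidly adapting populations, *Proc. Natl. Acad. Sci. USA*, **110** (2013), 437–442.

[14] P. Rebeschini and R. van Handel, Can local particle filters beat the curse of dimensionality?, *Ann. Appl. Probab.*, **25** (2015), 2809–2866.

[15] D. Sanz-Alonso and A. M. Stuart, Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems, *SIAM/ASA J. Uncertain. Quantif.*, **3** (2015), 1200–1220.

[16] C. Snyder, T. Bengtsson, P. Bickel and J. Anderson, Obstacles to high-dimensional particle filtering, *Mon. Wea. Rev.*, **136** (2008), 4629–4640.

[17] S. C. Surace, A. Kutschireiter and J.-P. Pfister, How to avoid the curse of dimensionality: Scalability of particle filters with and without importance weights, *SIAM Rev.*, **61** (2019), 79–91.

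[18] L. S. Tsimring, H. Levine and D. A. Kessler, RNA virus evolution via a fitness-space model, *Phys. Rev. Lett.*, **76** (1996), 4440–4443.
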